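\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=1in,vmargin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathsf N}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}

\title{Gaussian Attention with Dependent Tokens:\\
\large Pooling, Superconcentration, and the Second Wiener Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Which kinds of dependence between tokens stop an attention layer from
averaging out the noise in its values? Yang found the rate of this averaging
for independent Gaussian tokens and left dependent tokens open. We allow any
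correlation matrix across positions whose mean absolute entry tends to zero,
any mask and any temperature. Queries, keys and values read separate token
coordinates. For score rank $r\ge2$ and queries with nonzero mean, the pooled
noise vanishes if and only if two statistics of a pair of \emph{independent}
rows vanish. For nonnegative correlations one statistic $\alpha$ suffices, and
Yang's upper bound $(\log n)^{-(r-1)/2}$ extends with $1/\alpha$ in place of
$n$.

The criterion comes from a characterization of superconcentration for all
convex functions of a Gaussian vector. If $f$ is convex and
$\E|\nabla f|^2\le1$, then in every dimension
\[
 \tfrac12\varepsilon^2\le\Var f-|\E\nabla f|^2
 \le c\,\bigl(\log(e/\varepsilon)\bigr)^{-1/4},
 \qquad \varepsilon=\|\E\nabla^2f\|_{\mathrm F}.
\]
Thus a convex function is superconcentrated exactly when its first two Wiener
chaoses are negligible. No coordinate system, monotonicity or symmetry is
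required. Likewise, convex sets are noise sensitive exactly when their first
two chaoses vanish, a convex counterpart of the Benjamini--Kalai--Schramm
theorem. Both results follow from a dimension-free estimate: the Hessian of a
chaos of order at least three is never close to positive semidefinite.
\end{abstract}

\section{Introduction}

A row that selects one key passes on the whole noise of one value. The mean of
many rows can still be accurate, provided that queries pointing in different
directions select unrelated keys. For independent tokens, unrelated just means
distinct, and Yang~\cite{yang} showed that the squared mean then decays like
$(\log n)^{-(r-1)/2}$ at high score strength. For dependent tokens this
reasoning breaks down. Turning the query slightly may replace the winning key
by a different but strongly correlated one, whose value carries almost the
same noise. This can happen even when almost all pairs of tokens are nearly
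uncorrelated and every key is equally likely to win.

We determine when it happens. The question turns out to be equivalent to
asking when a Gaussian free energy or maximum is \emph{superconcentrated} in
the sense of Chatterjee~\cite{chatterjee}, that is, when its variance is much
smaller than the Poincar\'e inequality allows. Our main result,
Theorem~\ref{thm:convex}, answers this for every convex function of a Gaussian
vector.

\paragraph{Organization.} This section gives the consequences for attention.
Section~\ref{sec:convex} states the theorems on convex functions and convex
sets, and Section~\ref{sec:why} describes the estimate behind them.
Section~\ref{sec:related} compares them with earlier work and lists what
remains open. The appendices contain the proofs.

\paragraph{Model.}
Let $C$ be an $n\times n$ correlation matrix. Token $j$ is
$(G_j,K_j,Z_j)\in\R^r\times\R^r\times\R$. Each of the $2r+1$ coordinates, read
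along the context, has law $\mathcal N(0,C)$, and these sequences are
independent. Fix $r\ge2$, a vector $\mu\in\R^r$ and an invertible
$B\in\R^{r\times r}$. For a strength $H>0$ and a deterministic row-stochastic
matrix $(b_{ij})$, set
\[
 q_i=\mu+BG_i,\qquad
 w_{ij}=\frac{b_{ij}e^{Hq_i^\top K_j}}{\sum_k b_{ik}e^{Hq_i^\top K_k}},\qquad
 P_n=\Bigl(\frac1n\sum_{i,j}w_{ij}Z_j\Bigr)^2 .
\]
The matrix $b$ encodes the mask and any additive positional bias. Full
attention has $b_{ij}=1/n$ and causal attention has
$b_{ij}=\ind\{j\le i\}/i$. With these masks, $C=I$ and $\mu=0$, we obtain the
marked head of~\cite{yang} with separate query and key coordinates. Here $C$,
$b$ and $H$ may vary arbitrarily with $n$, while $r$, $\mu$ and $B$ stay
fixed. Put $\varrho=n^{-2}\sum_{j,k}|C_{jk}|$.

Let $q\sim\mathcal N(\mu,BB^\top)$ and $t=H|q|$. The averaged free energy of a
score vector $\xi\in\R^n$ is
\[
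 \Phi(\xi)=\E_t\,\frac1n\sum_i\frac1t\log\sum_j b_{ij}e^{t\xi_j}.
\]
Its gradient $p(\xi)$ is a probability vector. For independent
$\xi,\xi'\sim\mathcal N(0,C)$, define
\[
 \bar p=\E p(\xi),\qquad \alpha=\bar p^\top C\bar p,\qquad
 \beta=\E\bigl[(p(\xi)^\top\xi')\,(p(\xi')^\top\xi)\bigr].
\]
The vector $\bar p$ lists the expected column masses of the head. The number
$\alpha$ is the mean correlation between the keys chosen by two rows with
independent scores. To obtain $\beta$, each of these rows scores the choice of
the other. For fixed $n$ all these quantities converge as $H\to\infty$, so the
results include hardmax.

\begin{theorem}[When pooling removes value noise]\label{thm:pool}
Suppose that $\varrho\to0$ and $\mu\ne0$. The following are equivalent.
\begin{enumerate}
\item $\E P_n\to0$.
\item $\Var\Phi(\xi)\to0$.
\item $\alpha\to0$ and $\beta\to0$.
\end{enumerate}
If $\mu=0$, conditions 2 and 3 are still equivalent and imply condition 1.
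\end{theorem}

The rows of a head search the same keys, so their scores are correlated. The
theorem says that independent rows nevertheless decide the outcome. Without
negative correlations the second statistic is redundant, and we obtain a rate.

\begin{theorem}[Nonnegative correlations]\label{thm:positive}
If all entries of $C$ are nonnegative, then for every $\mu$, $b$ and $H$,
\[
 \alpha-4\sqrt r\,\varrho\le\E P_n\le
 \frac{c_{\mu,B}}{(\log(e/\alpha))^{(r-1)/2}}+4\sqrt r\,\varrho,
 \qquad
 \alpha\le\Var\Phi(\xi)\le\frac{\pi}{\log(1/\alpha)} .
\]
\end{theorem}

For $C=I$ and the full or causal mask, $\alpha$ is of order $1/n$. The lower
bound of~\cite{yang} therefore shows that the power $(r-1)/2$ is optimal. With
correlations of both signs, $\beta$ cannot be dropped, but it has an explicit
bound.

\begin{theorem}[An effective-rank threshold]\label{thm:rank}
Let $\kappa=\sum_{j,k}\bar p_j\bar p_kC_{jk}^2$. Then
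\[
 \alpha^2\le\kappa,\qquad
 \beta^3\le\kappa\,\min\{H^2(\E|q|)^2,\ 2\log n\}.
\]
Hence $\E P_n\to0$ whenever $\varrho\to0$ and
$\kappa\,(1+\min\{H^2,\log n\})\to0$. Conversely, let $\mu\ne0$ and
$H\to\infty$. Under the full mask, and along powers of two, there are
correlation matrices with $\varrho\to0$, $\alpha=0$ and
$\kappa\min\{H^2,\log n\}$ bounded, for which $\liminf\E P_n>0$.
\end{theorem}

Suppose that the mask is full and that $C$ is invariant under a transitive
group of permutations, as for a cyclically stationary context. Then $\bar p$
is uniform, $\varrho^2\le\kappa$, and $1/\kappa=(\tr C)^2/\tr C^2$ is the
effective rank of $C$. Pooling therefore works at every temperature when the
effective rank is much larger than $\log n$. It can fail when the effective
rank is of order $\log n$.

\section{When a convex function is superconcentrated}\label{sec:convex}

Let $g$ be standard Gaussian in $\R^N$, and write $|\cdot|$ for the Euclidean
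(Frobenius) norm of a vector, matrix or tensor. The Poincar\'e inequality
reads $\Var f\le\E|\nabla f|^2$. A sequence of functions is superconcentrated
if $\Var f=o(\E|\nabla f|^2)$. This forces the correlations of $f$ with linear
and quadratic functions to be small. For convex functions there is no other
obstruction.

\begin{theorem}[Convex functions]\label{thm:convex}
There is an absolute constant $c$ with the following property. Let
$f:\R^N\to\R$ be convex with $\E|\nabla f(g)|^2\le1$, and put
$\varepsilon=|\E[f(g)(gg^\top-I)]|$. Then $\varepsilon\le1$ and
\[
 \tfrac12\varepsilon^2\le\Var f(g)-|\E\nabla f(g)|^2
 \le\frac{c}{(\log(e/\varepsilon))^{1/4}} .
\]
\end{theorem}

For smooth $f$ we have $\varepsilon=|\E\nabla^2f|$. Some logarithm is needed:
for $f=\max_jg_j$, both $|\E\nabla f|$ and $\varepsilon$ are $N^{-1/2+o(1)}$,
while the variance is of order $1/\log N$. Here are three special cases.

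\begin{itemize}
\item \emph{Gaussian maxima.} Let $\xi$ be any centered Gaussian vector with
unit variances, let $\xi'$ be an independent copy, and let $J,J'$ be their
maximizers. Then
\[
 \Var\max_j\xi_j\to0\quad\Longleftrightarrow\quad
 \E\,C_{JJ'}\to0\ \text{ and }\ \E\,\xi_{J'}\xi'_{J}\to0 .
\]
\item \emph{Spin glasses.} Let $\mathcal E$ be any family of nonempty subsets
of $\{1,\dots,k\}$, and let
$\xi_\sigma=|\mathcal E|^{-1/2}\sum_{e\in\mathcal E}g_e\prod_{v\in e}\sigma_v$
for $\sigma\in\{\pm1\}^k$. Here $\kappa=1/|\mathcal E|$ and $n=2^k$. By
Theorem~\ref{thm:rank}, the ground state energy is superconcentrated whenever
$|\mathcal E|/k\to\infty$, whatever the geometry of the interactions.
\item \emph{Norms.} After a linear change of variables, any norm minimizes
$\E\|Ag\|$ over $\det A=1$ at $A=I$. Its mean Hessian is then $(\E\|g\|/N)I$.
If $L$ is its Lipschitz constant in this position, then $\Var\|g\|=o(L^2)$ if
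and only if $\E\|g\|=o(L\sqrt N)$.
\end{itemize}

Write $g_s=sg+\sqrt{1-s^2}\,z$ with $z$ an independent copy of $g$. Sets
$D_n\subset\R^{N_n}$ are \emph{noise sensitive} if
$\operatorname{Cov}(\ind_{D_n}(g),\ind_{D_n}(g_s))\to0$ for every $0<s<1$.

\begin{theorem}[Convex sets]\label{thm:sets}
A sequence of convex sets $D_n\subset\R^{N_n}$ is noise sensitive if and only
if $|\E[g\,\ind_{D_n}(g)]|\to0$ and $|\E[(gg^\top-I)\ind_{D_n}(g)]|\to0$.
\end{theorem}

\section{Why two chaoses suffice}\label{sec:why}

Write a symmetric matrix as $X=X_+-X_-$, the difference of its positive and
negative parts. Then $|X_-|$ is the distance from $X$ to the positive
semidefinite cone.

\begin{lemma}[A single chaos is far from convex]\label{lem:chaos}
There is an absolute constant $c_0$ such that, if $d\ge1$ and $X$ is the
Hessian of an element of the Wiener chaos of order $d+2$ on $\R^N$, then
\[
 (\E|X_-|^2)^{1/2}\ge(2d)^{-c_0d}\,(\E|X|^2)^{1/2}.
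\]
\end{lemma}

\paragraph{From the lemma to the theorems.} Gaussian smoothing preserves
convexity and multiplies the chaos of order $k$ by $s^k$. Suppose that a
convex function had a negligible second chaos but a substantial chaos of some
higher order. For small $s$, the lowest such chaos would dominate the Hessian
of the smoothed function. That Hessian is positive semidefinite, which
contradicts the lemma.

\paragraph{Positivity alone is not enough.} The entries of
$X=(gg^\top-I)/N$ lie in the second chaos, and $\E|X|^2\ge1$, yet
$\E|X_-|^2\le1/N$. The lemma is thus false for general matrix fields, and the
proof has to use that mixed partial derivatives commute. In this example
$\partial_k\partial_lX_{ij}$ is proportional to
$\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. It contains the two pairings
that separate $i$ from $j$. A Hessian would also have to contain the third
pairing.

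\paragraph{The general case.} We show that every nearly positive chaos has
this defect. Write $X\approx S^2$ with $S$ smooth. The Leibniz rule expands
the $d$th derivative of $X$ into one term for each way of dividing the $d+2$
indices between the two factors. Because $X$ is orthogonal to polynomials of
lower degree, only the divisions into equal halves contribute, and distinct
divisions give almost orthogonal tensors. Every division separates the two
matrix indices. Exchanging one of these with a derivative index therefore
moves half of the terms to new, almost orthogonal positions, although the
tensor should be symmetric.

\section{Related work and scope}\label{sec:related}

Bohbot et al.~\cite{bohbot} introduced token sample complexity for independent
sub-Gaussian tokens. Yang~\cite{yang} obtained sharp Gaussian rates and named
dependence between tokens as a case that needs other estimates. We take from
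that paper the marked head and the reduction of the pooled risk to two rows
and the angle between their queries. Its hypercontractive bound controls the
event that both rows choose the same key, and does not address distinct keys
with correlated values. Seddik~\cite{seddik} studies pooled causal attention
in a high-dimensional regime in which the scores tend to zero.

Chatterjee~\cite{chatterjee} proved that superconcentration is equivalent to
chaos, the decorrelation of $\nabla f(g)$ and $\nabla f(g_s)$. That condition
involves Wiener chaoses of every fixed order. His book also gives sufficient
conditions for Gaussian fields and treats the Sherrington--Kirkpatrick model;
see \cite{dez,tanguy} for further results on Gaussian maxima. The standard
general tool is Talagrand's $L^1$--$L^2$ inequality~\cite{talagrand,cel},
which needs a suitable coordinate system. Tikhomirov~\cite{tikhomirov} applied
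it to norms with an unconditional basis. Benjamini, Kalai and
Schramm~\cite{bks} showed that the first Fourier level decides the noise
sensitivity of monotone Boolean functions, and Keller, Mossel and
Sen~\cite{kms} gave a Gaussian version in terms of coordinate influences. De,
Nadimpalli and Servedio~\cite{dns1} proposed second-order Hermite coefficients
as the influences of a symmetric convex set. Theorem~\ref{thm:sets} fits their
analogy. We know of no earlier criterion, for general convex functions or
sets, that involves only finitely many chaoses.

Several ideas in the proofs have precedents. The monotonicity used for
Theorem~\ref{thm:positive} underlies Hu's covariance inequality~\cite{hu}, and
complex analysis was applied to noise correlations in~\cite{dns2}. The proof
of Lemma~\ref{lem:chaos} was guided by the factorization of random matrices
across separators in sum-of-squares lower bounds~\cite{sos}, and by the
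uncrossing of minimum cuts~\cite{gomory}. Lemma~\ref{lem:cross} is an
interpolated form of a contraction estimate used for strong subadditivity of
quantum entropy in~\cite{lkh}.

\paragraph{Scope.} The exponent $1/4$ in Theorem~\ref{thm:convex} is not
optimized. We expect that it can be replaced by $1$, as in
Theorem~\ref{thm:positive}, but we have not proved this. Where the classical
methods apply, they usually give better rates. The attention results concern
one layer whose queries and keys read separate coordinates. For $\mu=0$ and
correlations of both signs, condition 3 of Theorem~\ref{thm:pool} is not
necessary, because opposite queries can cancel exactly
(Appendix~\ref{app:pool}).

\appendix
\section{Hermite expansions and two matrix estimates}

We use the following standard facts~\cite{np}, entrywise for vector- and
matrix-valued functions. Let $\gamma$ be the standard Gaussian density and
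$\He_k=(-1)^k\nabla^k\gamma/\gamma$ the Hermite tensor of order $k$. For
$\phi\in L^2(\gamma)$ put $\widehat\phi(k)=\E[\phi\,\He_k]$. This is a
symmetric tensor, equal to $\E\nabla^k\phi$ for regular $\phi$. The $k$th
chaos of $\phi$ is $\phi_k=\langle\widehat\phi(k),\He_k\rangle/k!$, and
\begin{equation}\label{eq:parseval}
 \E[\phi(g)\chi(g_s)]=\sum_{k\ge0}\frac{s^k}{k!}
 \langle\widehat\phi(k),\widehat\chi(k)\rangle,\qquad -1\le s\le1 .
\end{equation}
For $0<s<1$ and $\sigma=\sqrt{1-s^2}$, let $\N_s\phi(x)=\E_z\phi(sx+\sigma z)$.
Then $\N_s\phi=\sum_ks^k\phi_k$ and $\nabla\N_s=s\N_s\nabla$. Moreover,
\begin{equation}\label{eq:smooth}
 \nabla^k\N_s\phi(x)=(s/\sigma)^k\,\E_z[\phi(sx+\sigma z)\He_k(z)],\qquad
 |\nabla^k\N_s\phi|^2\le k!\,(s/\sigma)^{2k}\,\N_s(\phi^2),
\end{equation}
where the inequality is Bessel's inequality in $z$. Any tensor $v$ of order
$k$ satisfies $\E\langle v,\He_k\rangle^2\le k!\,|v|^2$. For symmetric $v,v'$,
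\begin{equation}\label{eq:product}
 \langle v,\He_k\rangle\langle v',\He_k\rangle
 =\sum_{j=0}^k j!\binom kj^2\langle v\otimes_jv',\He_{2k-2j}\rangle,
\end{equation}
where $\otimes_j$ contracts $j$ pairs of indices.

For a random matrix we write $\|Y\|_p=(\E\|Y\|_{S_p}^p)^{1/p}$, with $S_p$ the
Schatten norm. We often use that $0\preceq Y\preceq Y'$ implies $|Y|\le|Y'|$.
The next lemma is a special case of~\cite{ando}.

\begin{lemma}[Square roots]\label{lem:root}
If $R,R'\succeq0$, then $\|R-R'\|_{S_4}^4\le|R^2-R'^2|^2$.
\end{lemma}
\begin{proof}
Let $v$ be a unit eigenvector of $R-R'$ with eigenvalue $\lambda$. Then
$v^\top(R^2-R'^2)v=\lambda\,v^\top(R+R')v$, which has absolute value at least
$\lambda^2$. Square this and sum over an orthonormal eigenbasis.
\end{proof}

For a tensor $x$ with three indices, one of which is $e$, let $\|x\|_{(e)}$ be
the $S_4$ norm of the matrix whose rows are indexed by $e$ and whose columns
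are indexed by the other two.

\begin{lemma}[Crossing contractions]\label{lem:cross}
For tensors with arbitrary finite index ranges,
\[
 \Bigl|\sum x_{eij}\,y_{ekl}\,x'_{e'ik}\,y'_{e'jl}\Bigr|
 \le\|x\|_{(e)}\,\|y\|_{(l)}\,\|x'\|_{(i)}\,\|y'\|_{(e')} .
\]
\end{lemma}
\begin{proof}
View each tensor as the indicated matrix, and normalize the four norms to one.
For $0\le\operatorname{Re}\zeta\le1$, raise the nonzero singular values of $x$
and $y'$ to the power $2\zeta$, and those of $y$ and $x'$ to the power
$2-2\zeta$. The sum becomes a bounded analytic function of $\zeta$, with the
original value at $\zeta=1/2$.

If $\operatorname{Re}\zeta=0$, then $x,y'$ have operator norm one and $y,x'$
have Frobenius norm one. Hence $\sum_ex_{eij}y_{ekl}$ and
$\sum_{e'}x'_{e'ik}y'_{e'jl}$ have Frobenius norm at most one. If
$\operatorname{Re}\zeta=1$, the roles are exchanged, and the same bound holds
for $\sum_ix_{eij}x'_{e'ik}$ and $\sum_ly_{ekl}y'_{e'jl}$. By the
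Cauchy--Schwarz inequality the function has modulus at most one on both lines.
The three-lines theorem finishes the proof.
\end{proof}

\section{The Hessian of a single chaos}

This appendix proves Lemma~\ref{lem:chaos}. Normalize $\|X\|_2=1$ and put
$\delta=\|X_-\|_2$. The entries of $X$ lie in the chaos of order $d$. If $d$
is odd, then $X(-g)=-X(g)$ and $\delta^2=1/2$. So let $d=2m$, and assume
$\delta\le1/20$. We write $u\lesssim v$ if $u\le(2d)^{cd}v$ for an absolute
constant $c$. The goal is $1\lesssim\delta^{1/4}$.

\paragraph{A smooth square root.}
Let $R=X_+^{1/2}$, so that $\|R\|_4\le1$. Choose $\sigma^2=1-s^2=10^{-7}/d$,
and set $S=\N_s\N_sR=\N_{s^2}R$. This symmetric matrix field is smooth, its
derivatives grow polynomially, and $\|S\|_4\le1$. The map $X\mapsto X_+$ is the
projection onto a convex cone, so it is $1$-Lipschitz. Jensen's inequality,
Lemma~\ref{lem:root} and \eqref{eq:parseval} give
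\[
 \|R-S\|_4^4\le\E\|R(g)-R(g_{s^2})\|_{S_4}^4
 \le\E|X(g)-X(g_{s^2})|^2=2(1-s^{2d})\le2\cdot10^{-7}.
\]
By H\"older's inequality, $\|X-S^2\|_2\le\delta+2\|R-S\|_4\le1/10$. Consider
\[
 T=\E\nabla^dX/\sqrt{d!},\qquad V=\E\nabla^d(S^2)/\sqrt{d!}.
\]
These tensors have $d+2$ slots. Slots $1$ and $2$ hold the matrix indices and
the others hold the derivatives. By \eqref{eq:parseval}, $|T|=1$ and
$|T-V|\le1/10$. Let $\tau$ exchange slots $2$ and $3$. Since $X$ is a Hessian,
$\tau T=T$. Therefore
\begin{equation}\label{eq:nearsym}
 |V|\ge9/10,\qquad |V-\tau V|\le1/5 .
\end{equation}

\paragraph{Gram matrices of the derivatives.}
Regard the $i$th row $S_i$ of $S$, and each of its partial derivatives, as a
vector in $\mathcal H=L^2(\gamma;\R^N)$. For $0\le a\le d$ let
\[
 L_a=(\partial_{k_1}\cdots\partial_{k_a}S_i)_{i,k_1,\dots,k_a}.
\]
This tensor has a \emph{root} index $i$, it has $a$ derivative indices, in
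which it is symmetric, and it has one further index for $\mathcal H$. Only
finitely many vectors of $\mathcal H$ occur, so we replace $\mathcal H$ by
their span. For $\ell\le a$, view $L_a$ as a matrix whose rows are indexed by
$(i,k_1,\dots,k_\ell)$, and let $\Gamma_{a,\ell}$ be the Gram matrix of its
rows. Its partial trace over $j$ derivative indices is $\Gamma_{a,\ell-j}$. We
claim that
\begin{equation}\label{eq:gram}
 |\Gamma_{a,\ell}|\lesssim1\quad\text{for all }\ell\le a\le d,\qquad
 |\Gamma_{a,\ell}|\lesssim\delta^{1/2}\quad\text{if also }\ell<m .
\end{equation}

For a tensor $v=(v_{i\mathbf k})$ with $\mathbf k=(k_1,\dots,k_\ell)$, define
vectors $\tilde v(z)$ and $W_xv$ in $\R^N$ by
\[
 \tilde v_i(z)=\sum_{\mathbf k}v_{i\mathbf k}\He_\ell(z)_{\mathbf k},\qquad
 W_xv=\E_z[R(sx+\sigma z)\,\tilde v(z)] .
\]
By definition, $v^\top\Gamma_{a,\ell}v=\E|\nabla^{a-\ell}\phi|^2$ with
$\phi=\sum v_{i\mathbf k}\partial_{\mathbf k}S_i$. The identity in
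\eqref{eq:smooth} shows that $\phi$ equals $(s^2/\sigma)^\ell$ times the image
of $x\mapsto W_xv$ under $\N_s$. The inequality in \eqref{eq:smooth} then
gives
\begin{equation}\label{eq:form}
 v^\top\Gamma_{a,\ell}v\le(a-\ell)!\,\sigma^{-2a}\,\E_x|W_xv|^2
 \lesssim\E_x|W_xv|^2,
\end{equation}
where $x$ is standard Gaussian.

For $e\in\R^N$, Bessel's inequality gives
$|W_x^\top e|^2\le\ell!\,\E_z|R(sx+\sigma z)e|^2$. In other words,
$W_xW_x^\top\preceq\ell!\,\N_sX_+(x)$. Hence
$\E_x|W_x^\top W_x|=\E_x|W_xW_x^\top|\le\ell!$, and \eqref{eq:form} yields the
first bound in \eqref{eq:gram}.

For the second, write $\Gamma_{a,\ell}=\sum_\nu v_\nu v_\nu^\top$. Each
$v_\nu$ lies in the range of $\Gamma_{a,\ell}$, so it is symmetric in
$\mathbf k$. Put $D(z)=\sum_\nu\tilde v_\nu(z)\tilde v_\nu(z)^\top$. By
\eqref{eq:product},
\[
 D_{ii'}=\sum_{j=0}^\ell j!\binom\ell j^2
 \bigl\langle(\Gamma_{a,\ell-j})_{i\,\cdot\,,\,i'\,\cdot},\
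 \He_{2\ell-2j}\bigr\rangle .
\]
So the first bound implies $\|D\|_2\lesssim1$. By \eqref{eq:form} and Jensen's
inequality,
\[
 |\Gamma_{a,\ell}|^2=\sum_\nu v_\nu^\top\Gamma_{a,\ell}v_\nu
 \lesssim\E_{x,z}\tr[X_+(sx+\sigma z)D(z)] .
\]
Substitute $X_+=X+X_-$. We have $\E_xX(sx+\sigma z)=\sigma^dX(z)$, which is
orthogonal to $D$ because $D$ has degree at most $2\ell<d$. The contribution
of $X_-$ is at most $\delta\|D\|_2$. This proves \eqref{eq:gram}.

\paragraph{Only equal halves contribute.}
Since $(S^2)_{ii'}=S_i\cdot S_{i'}$, the Leibniz rule gives
\[
 \sqrt{d!}\,V=\sum_{A}V_A,\qquad
 A\subset\{1,\dots,d+2\},\quad 1\in A,\quad 2\notin A .
\]
Here $V_A$ is the contraction over $\mathcal H$ of $L_a$ and $L_{d-a}$, where
$a=|A|-1$. The first factor occupies the slots in $A$ and has its root at $1$.
The second occupies $A^c$ and has its root at $2$. By H\"older's inequality
for Schatten norms, $|V_A|^2\le|\Gamma_{a,a}|\,|\Gamma_{d-a,d-a}|$.

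Call $A$ \emph{balanced} if $|A|=m+1$. For unbalanced $A$, one of $a$ and
$d-a$ is less than $m$, so $|V_A|\lesssim\delta^{1/4}$. For balanced $A$, the
tensor $V_A$ is a rearrangement of $\Gamma_{m,m}$, so
$|V_A|=|\Gamma_{m,m}|\lesssim1$.

In the same way, $\sqrt{d!}\,\tau V=\sum_{A'}V'_{A'}$. This sum runs over the
sets with $1\in A'$ and $3\notin A'$, and the roots are at $1$ and $3$. Its
terms obey the same bounds.

\paragraph{Distinct halves are almost orthogonal.}
Let $A\ne A'$ be balanced. We claim that, whenever the tensors are defined,
\begin{equation}\label{eq:orth}
 |\langle V_A,V_{A'}\rangle|\lesssim\delta^{1/2},\qquad
 |\langle V_A,V'_{A'}\rangle|\lesssim\delta^{1/2}.
\end{equation}
The first tensor has roots $1\in A$ and $2\notin A$. The second has roots
$1\in A'$ and $\rho\notin A'$, where $\rho$ is $2$ or $3$. Both sets contain
$1$, so $A'\ne A^c$. Consequently, each of the four cells
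\[
 A\cap A',\qquad A^c\cap A'^c,\qquad A\setminus A',\qquad A'\setminus A
\]
has between $1$ and $m$ slots. Call the first two cells opposite, and likewise
the last two. There are opposite cells $Q,Q'$ such that $Q$ contains a root of
the first tensor and $Q'$ contains a root of the second:
\begin{itemize}
\item if $2\notin A'$, take $Q=A^c\cap A'^c\ni2$ and $Q'=A\cap A'\ni1$;
\item if $\rho\notin A$, take $Q=A\cap A'\ni1$ and $Q'=A^c\cap A'^c\ni\rho$;
\item otherwise, take $Q=A'\setminus A\ni2$ and $Q'=A\setminus A'\ni\rho$.
\end{itemize}
Merge the slots of each cell into one index, using $l$ for $Q$ and $i$ for
$Q'$. The inner product now has the form in Lemma~\ref{lem:cross}, with four
copies of $L_m$ and with $e,e'$ indexing $\mathcal H$. The root of $y$ lies in
$Q$ and the root of $x'$ lies in $Q'$. Thus
\[
 \|x\|_{(e)}^2=\|y'\|_{(e')}^2=|\Gamma_{m,m}|,\qquad
 \|y\|_{(l)}^2=|\Gamma_{m,|Q|-1}|,\qquad
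 \|x'\|_{(i)}^2=|\Gamma_{m,|Q'|-1}| .
\]
Since $|Q|,|Q'|\le m$, the bounds \eqref{eq:gram} prove \eqref{eq:orth}.

\paragraph{The contradiction with symmetry.}
The expansion of $V$ contains $\binom{2m}m$ balanced sets. Exactly half of
them, those that omit $3$, also occur in the expansion of $\tau V$. Put
$\Theta=\binom{2m}m|\Gamma_{m,m}|^2/d!$. There are at most $4^d$ pairs of
sets, so for some $\eta\lesssim\delta^{1/4}$,
\[
 \bigl||V|^2-\Theta\bigr|\le\eta,\qquad
 \langle V,\tau V\rangle\le\Theta/2+\eta .
\]
It follows that
$|V-\tau V|^2=2|V|^2-2\langle V,\tau V\rangle\ge|V|^2-3\eta$. By
\eqref{eq:nearsym}, $3\eta\ge0.77$. Hence $1\lesssim\delta^{1/4}$, which
proves Lemma~\ref{lem:chaos}.

\section{Convex functions and convex sets}

\paragraph{Proof of Theorem~\ref{thm:convex}.}
Let $X_d=\nabla^2f_{d+2}$ and
$\omega_d=\|X_d\|_2=|\widehat f(d+2)|/\sqrt{d!}$, so that
$\omega_0=\varepsilon$. Applying \eqref{eq:parseval} to $\nabla f$ and to $f$
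gives
\begin{equation}\label{eq:levels}
 \sum_{d\ge0}\frac{\omega_d^2}{d+1}\le1,\qquad
 \Var f-|\E\nabla f|^2=\sum_{d\ge0}\frac{\omega_d^2}{(d+1)(d+2)} .
\end{equation}
This proves $\varepsilon\le1$ and the lower bound. For the upper bound we may
assume that some $\omega_d$ is nonzero. For $0<s<1$ the function $\N_sf$ is
convex, so $\sum_ds^dX_d=s^{-2}\nabla^2\N_sf\succeq0$. Fix an integer $k\ge1$
and put $\Lambda=2(2k)^{c_0k}$. Lemma~\ref{lem:chaos} and the orthogonality of
the $X_d$ give
\begin{equation}\label{eq:nodom}
 \frac2\Lambda\,\omega_ds^d\le\Bigl(\sum_{j\ne d}\omega_j^2s^{2j}\Bigr)^{1/2},
 \qquad 1\le d\le k .
\end{equation}

Call $d$ \emph{dominant at $s$} if it maximizes $\omega_ds^d$. A dominant
index exists by \eqref{eq:levels}. If $d$ is dominant at $s$ and $d'$ is
dominant at $s'<s$, then $d'\le d$.

No $d\in[1,k]$ can be dominant both at $s\Lambda<1$ and at $s/\Lambda$.
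Indeed, this would give $\omega_js^j\le\omega_ds^d\Lambda^{-|j-d|}$ for every
$j$. Then \eqref{eq:nodom} would imply $4/\Lambda^2\le2/(\Lambda^2-1)$, which
is false for $\Lambda\ge2$. So a dominant index in $[1,k]$ strictly decreases
each time $s$ is divided by $\Lambda^2$.

Let $d$ be dominant at $1/2$, and let $\Omega=\omega_d2^{-d}$. If $d>k$, then
$\Omega\le\sqrt{d+1}\,2^{-d}\le2e^{-k/2}$. If $d\le k$, then $0$ is dominant
at $\Lambda^{-2k}/2$, and so
\[
 \Omega\le\varepsilon\Lambda^{2k^2}\le\varepsilon e^{c_1k^4}
\]
for an absolute constant $c_1$. Choose the largest $k$ with
$(c_1+1)k^4\le\log(1/\varepsilon)$. If there is no such $k\ge1$, the theorem
follows from \eqref{eq:levels}; if $\varepsilon=0$, take $k$ arbitrarily
large. Both cases for $d$ now give $\Omega\le2e^{-k/2}$. Hence
$\omega_j^2\le4^j\Omega^2\le4(2/e)^k$ for $j\le k/2$. Splitting the second sum
in \eqref{eq:levels} at $k/2$, we obtain
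\[
 \Var f-|\E\nabla f|^2\le4(2/e)^k+2/k .
\]
This is the stated bound.

\paragraph{Proof of Theorem~\ref{thm:sets}.}
Write $\phi=\ind_{D_n}$. By \eqref{eq:parseval}, noise sensitivity means that
$|\widehat\phi(k)|\to0$ for each $k\ge1$, so the condition is necessary.
Conversely, suppose that this holds for $k=1,2$ but not for all $k$. Pass to a
subsequence along which all $|\widehat\phi(k)|$ converge and some limit with
$k\ge1$ is nonzero. Let $k\ge3$ be the least such index. Then $v=\E\phi$ has a
positive limit, by Bessel's inequality.

Let $h=\N_s\phi$ with $s\le1/2$. By Pr\'ekopa's theorem a Gaussian convolution
of a log-concave function is log-concave. Thus
\[
 \nabla h\nabla h^\top/h-\nabla^2h\succeq0 .
\]
In the estimates below, $n\to\infty$ first, and the implied constants do not
depend on $s$. The operator $\N_{1/\sqrt3}$ is a contraction from $L^2$ to
$L^4$, so both $h-v$ and $|\nabla h|$ have $L^4$ norm $O(s^k)$. Also
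$|\nabla h|^2\le h$ by \eqref{eq:smooth}. Separating the event $\{h<v/2\}$ and
using Markov's inequality, we get
\[
 \bigl\|\nabla h\nabla h^\top/h\bigr\|_2
 \le\frac2v(\E|\nabla h|^4)^{1/2}+\frac4{v^2}(\E|h-v|^4)^{1/2}=O(s^{2k}).
\]
Furthermore, $\|\nabla^2h-s^k\nabla^2\phi_k\|_2=O(s^{k+1})$. So
$-\nabla^2\phi_k$ is within $O(s)$ of a positive semidefinite field, while its
norm has a positive limit. For small $s$ this contradicts
Lemma~\ref{lem:chaos}.

\section{The pooled risk}\label{app:pool}

\paragraph{Reduction to two convex functions.}
Choose unit vectors $x_j\in\R^n$ with $x_j^\top x_k=C_{jk}$. Then
$K_j=\mathbf g^\top x_j$ in law, where $\mathbf g$ is a standard Gaussian
$n\times r$ matrix. Write $U=q/|q|$, and define the convex $1$-Lipschitz
functions
\[
 f_{i,t}(g)=\frac1t\log\sum_jb_{ij}e^{tx_j^\top g},\qquad
 \bar f_t=\frac1n\sum_if_{i,t},\qquad
 F_u=\E[\bar f_t\mid U=u],\qquad F=\E_t\bar f_t .
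\]
With $\xi_j=x_j^\top g$ we have $F(g)=\Phi(\xi)$ and
$\nabla F=\sum_jp_j(\xi)x_j$. The matrix $M=\E\nabla^2F=\E[g\nabla F^\top]$ is
symmetric. Computing $\tr M^2$ with two independent copies of $g$ gives
\begin{equation}\label{eq:ab}
 \alpha=|\E\nabla F|^2,\qquad \beta=|M|^2 .
\end{equation}

Put $t_i=H|q_i|$ and $u_i=q_i/|q_i|$. Then
$\sum_jw_{ij}x_j=\nabla f_{i,t_i}(\mathbf gu_i)$. Integrating out the values,
\[
 \E P_n=\frac1{n^2}\sum_{i,k}\E\bigl\langle\nabla f_{i,t_i}(\mathbf gu_i),
 \nabla f_{k,t_k}(\mathbf gu_k)\bigr\rangle .
\]
The relative entropy of $(q_i,q_k)$ with respect to an independent pair is
$-\frac r2\log(1-C_{ik}^2)$. Their total variation distance is therefore at
most $2\sqrt r\,|C_{ik}|$: use Pinsker's inequality if $|C_{ik}|\le1/2$, and
the trivial bound otherwise. The queries are independent of $\mathbf g$, and
the inner products lie in $[-1,1]$. With $U'$ an independent copy of $U$, we
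obtain
\begin{equation}\label{eq:reduce}
 |\E P_n-\mathcal R|\le4\sqrt r\,\varrho,\qquad
 \mathcal R=\E\,\psi_{U,U'}(U^\top U'),\qquad
 \psi_{u,u'}(s)=\E\langle\nabla F_u(g),\nabla F_{u'}(g_s)\rangle .
\end{equation}
By \eqref{eq:parseval}, $\psi_{u,u'}$ is a power series in $s$ whose
coefficients have absolute sum at most one, and
\begin{equation}\label{eq:squares}
 \mathcal R=\sum_{k\ge0}\frac1{k!}
 \bigl|\E_U[\widehat F_U(k+1)\otimes U^{\otimes k}]\bigr|^2 .
\end{equation}
The term $k=0$ equals $\alpha$.

\paragraph{Proof of Theorem~\ref{thm:pool}.}
Conditions 2 and 3 are equivalent by \eqref{eq:ab} and
Theorem~\ref{thm:convex}. Let $M_t=\E_g\nabla^2\bar f_t$. Then $M_t\succeq0$,
$|M_t|\le1$ and $M=\E M_t$.

Assume condition 3. The conditional law of $|q|$ given $U=u$ has a density
$\lambda_u$ with respect to the law of $|q|$, and this density does not depend
on $n$. Since $M_t\succeq0$, for every $L>0$,
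\[
 |\widehat F_u(2)|=|\E[\lambda_uM_t]|
 \le L\sqrt\beta+\E[\lambda_u\ind\{\lambda_u>L\}] .
\]
Thus $|\widehat F_u(2)|\to0$ for each $u$. Theorem~\ref{thm:convex} then gives
$|\widehat F_u(k)|\to0$ for every $k\ge2$. By dominated convergence each term
of \eqref{eq:squares} tends to zero. The terms with $k\ge L$ sum to at most
$\E|U^\top U'|^L$, which tends to zero as $L\to\infty$ because $r\ge2$. This
proves condition 1 for every $\mu$.

Now assume condition 1 and $\mu\ne0$. Then $\alpha\le\mathcal R\to0$. Put
$a=(BB^\top)^{-1}\mu$ and $e=a/|a|$. The densities of the query at $q$ and at
$-q$ have ratio $\exp(2a^\top q)$, while $t$ is even in $q$. Pairing $q$ with
$-q$ gives
\[
 \E[(e^\top U)M_t]=\E[\chi M_t],\qquad
 \chi=(e^\top U)\tanh(a^\top q)>0\quad\text{almost surely}.
\]
By the term $k=1$ of \eqref{eq:squares}, the left side has norm at most
$\sqrt{\mathcal R}$. Hence
$\sqrt\beta\le\sqrt{\mathcal R}/\eta+\Pp\{\chi<\eta\}$ for every $\eta>0$.
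The law of $\chi$ is fixed, so $\beta\to0$.

\paragraph{Proof of Theorem~\ref{thm:positive}.}
Let $\psi=\psi_{u,u'}$. Both gradients are convex combinations of the $x_j$,
so $\psi\ge0$ on $[-1,1]$. Both Hessians are bounded and positive
semidefinite, so \eqref{eq:parseval} gives
\[
 \psi'(s)=\E\tr[\nabla^2F_u(g)\nabla^2F_{u'}(g_s)]\ge0 .
\]
Therefore $|\psi|\le\psi(0)$ on $[-1,0]$. On the right half of the unit disc,
the analytic function $\zeta\mapsto\psi(\zeta^2)$ is thus bounded by one, and
on the diameter it is bounded by $\psi(0)$. Seen from $\zeta=\sqrt s$, the
diameter has harmonic measure
$1-\frac4\pi\arctan\sqrt s=\frac2\pi\arcsin\frac{1-s}{1+s}$. The maximum
principle for the subharmonic function $\log|\psi(\zeta^2)|$ yields
\begin{equation}\label{eq:two}
 \psi(s)\le\psi(0)^{\frac2\pi\frac{1-s}{1+s}},\qquad 0\le s<1 .
\end{equation}
Together with the bound on $[-1,0]$, this gives
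$\psi(\cos\theta)\le\psi(0)^{\theta^2/10}$ for $0<\theta\le\pi$.

Let $\theta$ be the angle between $U$ and $U'$. Since
$\E\psi_{U,U'}(0)=\alpha$, Markov's inequality gives
$\mathcal R\le\sqrt\alpha+\E\,\alpha^{\theta^2/20}$. The direction $U$ has a
bounded density on the sphere, so the density of $\theta$ is at most a
constant times $\theta^{r-2}$. Integrating, and using \eqref{eq:reduce} and
$\mathcal R\ge\alpha$, proves the bounds on $\E P_n$.

The proof of \eqref{eq:two} also applies to
$\psi(s)=\E\langle\nabla F(g),\nabla F(g_s)\rangle$, for which
$\psi(0)=\alpha$. By \eqref{eq:parseval}, $\Var F=\int_0^1\psi(s)\,ds$. This
lies between $\alpha$ and
$\int_0^1\alpha^{(1-s)/\pi}ds\le\pi/\log(1/\alpha)$.

\paragraph{Proof of Theorem~\ref{thm:rank}.}
Jensen's inequality gives $\alpha^2\le\kappa$. Let
$\Sigma=\E[\nabla F\nabla F^\top]$. Bessel's inequality gives
$M^2\preceq\Sigma$, so
\[
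 \tr M^4\le|\Sigma|^2=\E\bigl(p(\xi)^\top Cp(\xi')\bigr)^2\le\kappa .
\]
Next, $\tr M=\E[p(\xi)^\top\xi]\le\E\max_j\xi_j\le\sqrt{2\log n}$. Also
$\tr M\le H\E|q|$, because $\tr\nabla^2f_{i,t}\le t$. H\"older's inequality
for the eigenvalues of $M\succeq0$ gives $\beta^3\le(\tr M)^2\tr M^4$. This
proves the bound on $\beta$, and Theorem~\ref{thm:pool} gives the sufficient
condition.

For the converse, let $k=\lfloor\min\{H^2,\log_2n\}\rfloor$, and let the $x_j$
take each value in $k^{-1/2}\{\pm1\}^k$ equally often. Under the full mask
$\bar p$ is uniform. Thus $\alpha=0$, $\kappa=1/k$ and
$\varrho\le k^{-1/2}$. Here
\[
 \bar f_t(g)=\frac1t\sum_{l\le k}\log\cosh(tg_l/\sqrt k),\qquad
 \sqrt\beta=\E[g_1\tanh(tg_1/\sqrt k)]\ge\E[g_1\tanh(|q|g_1)]>0 .
\]
For $\mu\ne0$, Theorem~\ref{thm:pool} applied to subsequences gives
$\liminf\E P_n>0$.

The same example shows why $\mu\ne0$ is needed in Theorem~\ref{thm:pool}. If
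$\mu=0$, then $U$ is symmetric and $F_{-u}=F_u$, while each $F_u$ is even.
Every term of \eqref{eq:squares} vanishes, so $\E P_n\to0$ although $\beta$
stays bounded away from zero.

\end{document}
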